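\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathscr{U}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ax}[1]{\textup{\textbf{A#1}}}
\newcommand{\AO}{\succsim_{\mathrm{AO}}}
\newcommand{\EV}{\succsim_{\mathrm{ev}}}

\title{Rigidity of undiscounted optimality criteria\\ beyond stationary policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jonsson proved that, in a finite Markov decision process, a stationary policy that is best among stationary policies for a preorder satisfying five standard axioms is average overtaking optimal. He asked whether the restriction to stationary policies can be removed. We determine exactly what the five axioms imply for arbitrary policies in finite models: every optimal policy is overtaking optimal with respect to a Banach limit that depends only on the preorder. Average overtaking optimality follows for all almost periodic finite-memory policies, and for all policies when the rewards avoid finitely many hyperplanes. It can fail with two states, and we characterize the models in which it fails. Under an additional continuity axiom, we classify, by their optimal policies, all criteria that admit an optimal policy in every finite model.
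\end{abstract}

\section{Introduction}

This paper studies what axioms on a decision maker's preferences imply about optimal behavior in a finite Markov decision process (MDP) without discounting. In such a process, each policy and initial state give rise to a stream of expected rewards. These streams are usually not summable, so a criterion is needed to compare them. Overtaking optimality, which asks that cumulative rewards be asymptotically unbeaten, may be unattainable \cite{DM68}. The classical remedies are the $1$-optimality criterion of Blackwell \cite{Bla62} and the average overtaking criterion of Veinott \cite{Vei66}. In finite MDPs they select the same policies \cite{Lip69}, and these policies, stationary or not, were described by Sladk\'y \cite{Sla73,Sla74}.

Building on work with Voorneveld \cite{JV18}, Jonsson \cite{Jon23} showed that there is little room for other remedies. He considered preorders on reward streams that satisfy five axioms: monotonicity, anonymity, consistency with finite horizons, stationarity and translation invariance. His main theorem says that a policy that is optimal for such a preorder within the class of stationary policies is average overtaking optimal within that class. This leaves three questions, the first of which is posed as an open problem in \cite[Appendix~A]{Jon23}.

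\begin{quote}
Q1. Does the theorem hold in finite MDPs without the restriction to stationary policies?

Q2. If not, what takes its place, and for which policies and which MDPs does the original conclusion survive?

Q3. When all policies compete, which criteria satisfying the axioms admit optimal policies, and what distinguishes average overtaking among them?
\end{quote}

The answer to Q1 is no, even for complete preorders that satisfy all eight axioms \ax1--\ax8 of \cite{Jon23} (Example~\ref{ex}). Our main result, Theorem~\ref{thm1}, gives the correct statement. To each preorder satisfying the five axioms corresponds a Banach limit $L$ such that, in every finite MDP, every optimal policy is overtaking optimal when cumulative rewards are compared by means of $L$. Nothing more can be said in general, since this comparison itself satisfies the axioms. The theorem also yields average overtaking optimality for a class of policies that includes all stationary, periodic and finite-memory ones, so it contains Jonsson's theorem.

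Theorem~\ref{thm2} characterizes the finite MDPs for which Q1 has a positive answer. For any transition law, the exceptional reward functions lie in finitely many hyperplanes. Theorem~\ref{thm3} and its corollary answer Q3 for preorders that also satisfy the continuity axiom of \cite{Jon23}. In the appendix we show that the consistency axiom cannot be dropped from Jonsson's theorem, a point left open in \cite[Appendix~B]{Jon23}.

Banach limits and related functionals are familiar models of patience \cite{Mar98,KS18,Nak25}. Neyman \cite{Ney23} and Flesch, Predtetchinski, Sudderth and Venel \cite{FPSV26} study optimal policies for such evaluations in finite MDPs. The patient evaluations in that literature are applied to the rewards themselves, and so ignore any finite number of periods. Here the Banach limit acts on differences of cumulative rewards, and every period counts.

\section{Preliminaries}\label{sec:prelim}

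A finite MDP consists of finite sets $\sS$ and $\A$ of states and actions, transition probabilities $p_a(s'|s)$, and rewards $r(s,a)$. We write $X_t$ and $A_t$ for the state and action at time $t=1,2,\ldots$, and $P_ah(s)=\sum_{s'}p_a(s'|s)h(s')$. A \emph{policy} may randomize and may use the whole history. Let $F$ be the set of maps from $\sS$ to $\A$. A \emph{pure Markov} policy is a sequence $(f_1,f_2,\ldots)$ in $F$, and the \emph{stationary} policy $(f,f,\ldots)$ is denoted by $f$. Only pure Markov policies are admitted in \cite{Bla62,Jon23}. All our results hold, with the same proofs, under that convention as well.

The stream generated by a policy $\pi$ from state $s$ is $u(s,\pi)=(\mathbb{E}^\pi_s\,r(X_t,A_t))_{t\ge1}$. It belongs to $\U$, the space of bounded real sequences with the supremum norm. Given a preorder $\succsim$ on $\U$, a policy $\pi$ is \emph{$\succsim$-optimal} if $u(s,\pi)\succsim u(s,\pi')$ for all states $s$ and all policies $\pi'$. Put $\sigma_T(u)=u_1+\dots+u_T$ and $\sigma(u)=(\sigma_T(u))_{T\geq 1}$. \emph{Average overtaking optimality} is optimality for
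\[
u\AO v\iff \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sigma_t(u-v)\ge0 .
\]

\paragraph{Sequences.}
We identify real numbers with constant sequences, write $\one_E$ for the indicator of $E\subset\mathbb{N}$, and set
\[
e=(1,0,0,\ldots),\qquad \tau x=(0,x),\qquad \Delta x=x-\tau x,\qquad M_nx=\frac1n\sum_{j=0}^{n-1}\tau^jx .
\]
Thus $\sigma(\Delta x)=x$. The \emph{average} of $x$ is $\bar x=\lim_T\sigma_T(x)/T$, when this exists. As in \cite{JV18}, $x\in\U$ is \emph{regular} if its means over $n$ consecutive terms converge to $\bar x$ as $n\to\infty$, uniformly in their position. This is almost convergence in the sense of Lorentz \cite{Lor48}. Let $\Z$ be the linear space of regular sequences with average $0$. It contains the sequences tending to $0$ and the sequences of successive differences of bounded sequences.

A \emph{Banach limit} is a positive linear functional $L$ on $\U$ with $L(1)=1$ and $L(\tau x)=L(x)$. It satisfies $\liminf x\le L(x)\le\limsup x$, and it vanishes on $\Z$ because $L(z)=L(M_nz)$. For a nonnegative $x\in\U$, there is a Banach limit with $L(x)=0$ if and only if
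\begin{equation}\label{eq:window}
\liminf_{t\to\infty}\,(x_t+\dots+x_{t+n-1})=0\quad\text{for every }n .
\end{equation}
Indeed, the left side is at most $nL(x)$. Conversely, \eqref{eq:window} provides intervals with lengths tending to infinity on which the means of $x$ tend to $0$, and any weak$^*$ cluster point of the corresponding averaging functionals is a Banach limit.

\paragraph{Optimality equations.}
By \cite{Bla62}, some $f^*\in F$ maximizes expected discounted reward from every state for all discount factors close to $1$. Fix such an $f^*$. Its value $V_\rho(s)=\sum_{t\geq1}(1+\rho)^{-t}u_t(s,f^*)$ is a rational function of $\rho$ and is $O(1/\rho)$. Hence, as in \cite{MV69},
\[
V_\rho=\rho^{-1}g+h+\rho w+O(\rho^2)\qquad(\rho\downarrow0)
\]
for some $g,h,w\colon\sS\to\mathbb{R}$. Define
\begin{align*}
\alpha(s,a)&=g(s)-P_ag(s),\\
\beta(s,a)&=g(s)+h(s)-r(s,a)-P_ah(s),\\
\gamma(s,a)&=h(s)+w(s)-P_aw(s).
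\end{align*}
For small $\rho$, Bellman's equation gives $(1+\rho)V_\rho(s)-r(s,a)-P_aV_\rho(s)\ge0$, with equality if $a=f^*(s)$. The left side is $\alpha/\rho+\beta+\rho\gamma+O(\rho^2)$. So $(\alpha,\beta,\gamma)$ is lexicographically nonnegative at every pair $(s,a)$, and is zero at the pairs $(s,f^*(s))$.

A pair is \emph{conserving} if $\alpha=\beta=0$ there. We call a conserving pair with $\gamma>0$ a \emph{lapse}. A policy is \emph{conserving} if, from every initial state, almost surely only conserving pairs occur. Let $\ell_t(s,\pi)$ be the probability that $(X_t,A_t)$ is a lapse when $\pi$ is used from $s$, and let $\ell(\pi)=\sum_s\ell(s,\pi)\in\U$.

\section{A motivating example}\label{sec:example}

The following example shows what can go wrong when policies are not stationary. It will also serve as a test problem in Section~\ref{sec:char}.

\begin{example}\label{ex}
Let $\sS=\A=\{0,1\}$. Action $a$ leads to state $a$, and $r(s,a)=s-a$. In other words, the agent may put one unit aside and collect it a period later. For every policy,
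\[
\sigma_T(u(s,\pi))=s-\mathbb{P}^\pi_s(A_T=1).
\]
Here $f^*\equiv0$, $g=0$, $h(s)=s$ and $w(s)=-s$. All pairs are conserving, and the lapses are the pairs with $a=1$. For $E\subset\mathbb{N}$, let $\pi_E$ choose action $1$ exactly at the times in $E$. Then
\begin{equation}\label{eq:ex}
\sigma\bigl(u(s,\pi_E)-u(s,\pi)\bigr)\ge-\one_E
\end{equation}
for every $\pi$, with equality for $\pi=f^*$.

Let $I_k=\{t: k!<t\le(k+1)!\}$ and, for $k\geq2$, let $\delta_k=1-1/(k!\sqrt k)$. The probability weights $(1-\delta_k)\delta_k^{t-1}$ give $I_k$ the mass
\begin{equation}\label{eq:mass}
\delta_k^{k!}-\delta_k^{(k+1)!}\longrightarrow1 .
\end{equation}
Consider the preorder
\[
u\EV v\iff\liminf_{k\to\infty,\ k\text{ even}}\ \sum_{t=1}^\infty\delta_k^t(u_t-v_t)\ge0 ,
\]
and let $E$ be the union of the $I_k$ with $k$ odd. For $d\in\U$ we have
\begin{equation}\label{eq:abel}
\sum_t\delta^td_t=(1-\delta)\sum_t\delta^t\sigma_t(d).
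\end{equation}
By \eqref{eq:ex}--\eqref{eq:abel}, $\pi_E$ is $\EV$-optimal. But $E$ has upper density $1$, so $\pi_E$ is not average overtaking optimal.

If the lower limit in the definition of $\EV$ is replaced by the limit in $[-\infty,\infty]$ along a free ultrafilter on the even integers, we obtain a complete preorder for which $\pi_E$ is again optimal. \qed
\end{example}

The criterion $\EV$ looks at cumulative rewards only during certain long stretches of time. This suggests a general definition. For a nonempty set $\sL$ of Banach limits, let $u\succsim_{\sL}v$ mean that for every $\varepsilon>0$ there is an $x\in\U$ with
\[
x\le\sigma(u-v)\qquad\text{and}\qquad L(x)\ge-\varepsilon\ \text{ for all }L\in\sL .
\]
This is a preorder, which we call \emph{overtaking with respect to $\sL$}. If $\sigma(u-v)$ is bounded, the condition says that $L(\sigma(u-v))\ge0$ for all $L\in\sL$. We write $\succsim_L$ when $\sL=\{L\}$.

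\section{Axioms}\label{sec:axioms}

We keep the numbering of \cite{Jon23}, where the origins of the axioms are discussed. All streams belong to $\U$, and $u_{[n]}=(u_1,\ldots,u_n,0,0,\ldots)$. The five basic axioms on a preorder $\succsim$ are the following.
\begin{quote}
\ax1. If $u\ge v$ and $u\ne v$, then $u\succ v$.

\ax2. Streams that differ by a transposition of two entries are indifferent.

\ax3. If $u_{[n]}\succ v_{[n]}$ for all large $n$, then $u\succsim v$.

\ax4. For each $c\in\mathbb{R}$, $u\succsim v$ is equivalent to $(c,u)\succsim(c,v)$.

\ax5. If $u\succsim v$, then $u+x\succsim v+x$ for every $x$.
\end{quote}
Three further axioms express restricted completeness, continuity, and the compensation principle of \cite{JV18}.
\begin{quote}
\ax6. Any two streams generated by stationary policies are comparable.

\ax7. Each set $\{v:u\succsim v\}$ is closed in the metric $\min\{1,\sum_t|v_t-v'_t|\}$.

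\ax8. If $\bar u$ exists, then $(\bar u,u)\sim u$.
\end{quote}

\begin{proposition}\label{prop}
Each $\succsim_{\sL}$ satisfies \ax1--\ax7. The preorder $\EV$ and its complete variant satisfy \ax1--\ax8.
\end{proposition}

\begin{proof}
Each of these preorders depends only on $u-v$, which gives \ax5. Each also satisfies
\[
\liminf\sigma(u-v)\ge0\ \Longrightarrow\ u\succsim v\ \Longrightarrow\ \limsup\sigma(u-v)\ge0 .
\]
For $\succsim_\sL$, take $x=\min\{\sigma(u-v),0\}$ in the first implication, and for the other two use \eqref{eq:abel}. These implications give \ax1--\ax3. A postponement shifts $\sigma(u-v)$ and multiplies the discounted sums by $\delta_k\to1$, so \ax4 holds. A change in $v$ of $\ell^1$-norm at most $\varepsilon$ changes all partial sums and discounted sums by at most $\varepsilon$, so \ax7 holds.

If $u$ and $v$ are generated by stationary policies, then $\sigma(u-v)$ tends to $\pm\infty$ when $\bar u\neq\bar v$ and is regular otherwise \cite[Lemma~2]{Jon23}. This gives \ax6, since a bounded sequence with an average has that average as its Abel limit. The same fact gives \ax8 for the last two preorders, because $\sigma(u-(\bar u,u))=u-\bar u$.
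\end{proof}

Example~\ref{ex} therefore answers Q1 in the negative. Our positive results rest on the set of streams that the agent weakly prefers not to postpone,
\[
K=\{x\in\U: x\succsim(0,x)\}.
\]
Under \ax5, we have $x\in K$ if and only if $\Delta x\succsim0$. Part (a) of the next lemma is a standard step in axiomatizations of overtaking; compare \cite{Bro70,BM07}.

\begin{lemma}\label{lem:basic}
Suppose that $\succsim$ satisfies \ax1--\ax5.
\begin{enumerate}
\item[(a)] If $\liminf\sigma(u-v)>0$, then $u\succ v$.
\item[(b)] $K$ contains $0$ and is closed under addition and under $\tau$.
\item[(c)] Suppose that \ax7 also holds. If $\liminf\sigma(u-v)\ge0$, then $u\succsim v$. Moreover, $x\in\U$ belongs to $K$ if for each $\varepsilon>0$ there is an $x'\in K$ with $x_t\ge x'_t-\varepsilon$ for all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ax5 and transitivity, $u\succsim v$ and $u'\succsim v'$ imply $u+u'\succsim v+v'$. Together with \ax4, this proves (b). By \ax2, $c\,\tau^je\sim ce$ for all $c$ and $j$. Adding such relations gives $u_{[n]}\sim\sigma_n(u)e$. If $0<\eta<\liminf\sigma(u-v)$, then \ax1 yields $(u-\eta e)_{[n]}\succ v_{[n]}$ for all large $n$. So $u\succ u-\eta e\succsim v$ by \ax1 and \ax3, proving (a).

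In the two situations of (c), part (a) gives $u\succ v-\varepsilon e$ and $\Delta x\succ\Delta x'-2\varepsilon e\succsim-2\varepsilon e$, respectively. Let $\varepsilon\downarrow0$ and apply \ax7.
\end{proof}

\section{A rigidity result}\label{sec:rigidity}

We first describe the policies for which the original conclusion will be retained. Let $\sM$ be a finite set of memory states. A \emph{rule} assigns to each $(s,m)\in\sS\times\sM$ a probability distribution for the action and the next memory state. An initial memory state and a sequence of rules $\varphi_1,\varphi_2,\ldots$ determine a policy. We call the policy \emph{almost periodic} if it arises in this way from a sequence that takes finitely many values and in which every finite block that occurs infinitely often occurs with bounded gaps. For sequences, this is the notion of Muchnik, Semenov and Ushakov \cite{MSU03}. The class contains all randomized stationary policies, all time-homogeneous finite-memory policies, and all eventually periodic pure Markov policies. It also contains aperiodic policies, such as those that switch between two elements of $F$ according to the Thue--Morse sequence.

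\begin{theorem}\label{thm1}
Suppose that $\succsim$ satisfies \ax1--\ax5. There is a Banach limit $L$, depending only on $\succsim$, with the following property. Let $\pi$ be any policy in any finite MDP such that
\begin{equation}\label{eq:hyp}
u(s,\pi)\succsim u(s,f)\qquad\text{for all }s\in\sS\text{ and }f\in F .
\end{equation}
\begin{enumerate}
\item[(a)] The policy $\pi$ is $\succsim_L$-optimal among all policies. Equivalently, $\pi$ is conserving and $L(\ell(\pi))=0$.
\item[(b)] If $\pi$ is almost periodic, then it is average overtaking optimal among all policies.
\end{enumerate}
\end{theorem}

Every $\succsim$-optimal policy satisfies \eqref{eq:hyp}, and Theorem~1 of \cite{Jon23} follows from (b) by taking $\pi$ stationary. The proof uses four lemmas. The first produces $L$. For regular streams its conclusion is contained in \cite[Proposition~1]{JV18}.

\begin{lemma}\label{lem:banach}
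If $\succsim$ satisfies \ax1--\ax5, then some Banach limit is nonnegative on $K$.
\end{lemma}

\begin{proof}
Every $x\in K$ has $\limsup x\ge0$, since otherwise Lemma~\ref{lem:basic}(a) gives $0\succ\Delta x$. If $x\in K$, then $nM_nx\in K$ by Lemma~\ref{lem:basic}(b), so $\limsup M_nx\ge0$. For $y\in\U$ we have $M_n\Delta y=(y-\tau^ny)/n$, and therefore
\[
\limsup(x+\Delta y)\ge\limsup M_n(x+\Delta y)\ge-2\|y\|/n .
\]
Hence $\limsup\ge0$ on $K+\Delta\U$. This set is closed under addition, so the inequality extends to its linear combinations with nonnegative rational coefficients. By continuity, it extends to the convex cone $\Gamma$ generated by $K+\Delta\U$.

Thus $\Gamma$ is disjoint from the open convex cone $O=\{x:\limsup x<0\}$. By the Hahn--Banach theorem, some continuous linear functional $L$ is nonnegative on $\Gamma$ and negative on $O$. As $-1\in O$, we may normalize so that $L(1)=1$. If $x\ge0$, then $-x-\varepsilon\in O$ for all $\varepsilon>0$, so $L(x)\ge0$. Finally, $L$ vanishes on the subspace $\Delta\U\subset\Gamma$, so $L\circ\tau=L$.
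\end{proof}

The next two lemmas do not involve the axioms. The identity used in the first, and the description of average overtaking optimal policies in the second, are versions of results of Sladk\'y \cite{Sla73,Sla74}. We prove them in the form that we need.

\begin{lemma}\label{lem:regret}
Fix a state $s$ and a policy $\pi$, and let $D=\sigma(u(s,f^*)-u(s,\pi))$. Then $D$ is bounded or tends to $+\infty$. Moreover, there is a $z\in\Z$ for which the following holds.
\begin{enumerate}
\item[(a)] If almost surely only conserving pairs occur, then $D=c+z$, where $\kappa_1\ell(s,\pi)\le c\le\kappa_2\ell(s,\pi)$ for some constants $\kappa_1,\kappa_2>0$.
\item[(b)] Otherwise, $D\ge\eta+z$ for some constant $\eta>0$.
\end{enumerate}
In both cases $D\ge z$.
\end{lemma}

\begin{proof}
Let $u=u(s,\pi)$. Let $\alpha_t,\beta_t,c_t$ be the expectations of $\alpha,\beta,\gamma$ at $(X_t,A_t)$, and let $G_t,H_t,W_t$ be those of $g,h,w$ at $X_t$. By definition,
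\[
G_{t+1}=G_t-\alpha_t,\qquad u_t=G_t+H_t-H_{t+1}-\beta_t,\qquad H_t=c_t+W_{t+1}-W_t .
\]
The first two identities give
\[
\sigma_T(u)=Tg(s)+h(s)-R_T-H_{T+1},\qquad\text{where}\quad R_T=\sum_{t=1}^T\bigl((T-t)\alpha_t+\beta_t\bigr).
\]
By the third, $H_{T+1}-c_T=(H_{T+1}-H_T)+(W_{T+1}-W_T)$, which defines an element of $\Z$. The same computation applies to $f^*$, with $R=c=0$. Hence
\[
D=R+c+z^0\qquad\text{for some }z^0\in\Z .
\]
If only conserving pairs occur, then $R=0$. On these pairs $\gamma$ is positive at lapses and zero elsewhere, which proves (a).

Suppose that a non-conserving pair occurs with positive probability. Since there are finitely many pairs, lexicographic nonnegativity gives a $\lambda>0$ such that $\beta\ge-\lambda\alpha$ everywhere and $\gamma\ge-\lambda\beta$ wherever $\alpha=0$. Note that $\alpha_t\geq0$ and $\sum_t\alpha_t\le2\|g\|$. If some $\alpha_t$ is positive, then $R_T\ge(T-t)\alpha_t-2\lambda\|g\|\to\infty$. If all $\alpha_t$ vanish, then $\beta_t\ge0$ and $c_t\geq-\lambda\beta_t$ for all $t$, and some $\beta_t$ is positive. In either case $R_T$ has a limit $R_\infty\in(0,\infty]$.

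If $R_\infty=\infty$, then $D\to\infty$, and (b) holds with $\eta=1$ and $z=\min\{D-1,0\}$. If $R_\infty<\infty$, then $D$ is bounded and $\beta_t\to0$, so $\min\{c_t,0\}\to0$. Now (b) holds with $\eta=R_\infty$ and $z=z^0+(R-R_\infty)+\min\{c,0\}$.
\end{proof}

\begin{lemma}\label{lem:opt}
A policy $\pi$ is $\succsim_\sL$-optimal if and only if it is conserving and $L(\ell(\pi))=0$ for all $L\in\sL$. It is average overtaking optimal if and only if it is conserving and $\ell(\pi)$ has average $0$.
\end{lemma}

\begin{proof}
If $\pi$ is optimal in either sense, comparison with $f^*$ excludes case (b) of Lemma~\ref{lem:regret} at every initial state. In case (a), the same comparison forces the nonnegative sequence $c$ to satisfy $L(c)=0$ for all $L\in\sL$, or $\bar c=0$, respectively.

Conversely, let $\pi$ be conserving and let $\pi'$ be arbitrary. Applying Lemma~\ref{lem:regret} to both policies, we find $z,z'\in\Z$ with
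\begin{equation}\label{eq:lower}
\sigma\bigl(u(s,\pi)-u(s,\pi')\bigr)\ge z'-z-\kappa_2\,\ell(s,\pi).
\end{equation}
The right side is bounded. Under the respective hypotheses, it is annihilated by every $L\in\sL$ or has average $0$.
\end{proof}

The last lemma shows that an almost periodic policy cannot behave like the policy in Example~\ref{ex}. Its proof adapts the minimal-image argument of automata theory. For the related theorem that finite automata preserve almost periodicity, see \cite{MSU03}.

\begin{lemma}\label{lem:ap}
If $\pi$ is almost periodic and $\ell(s,\pi)$ satisfies \eqref{eq:window}, then $\ell_t(s,\pi)\to0$.
\end{lemma}

\begin{proof}
Let $\varphi_1,\varphi_2,\ldots$ be the rules of $\pi$. The state and the memory together form a time-inhomogeneous Markov chain on $Y=\sS\times\sM$. Let $Q$ consist of all subsets of $Y$ and an extra symbol $\bot$. A rule $\varphi$ acts on $Q$ from the right, as follows. We set $\bot\varphi=\bot$. For $B\subset Y$, we set $B\varphi=\bot$ if $\varphi$ produces a lapse with positive probability at some point of $B$. Otherwise $B\varphi$ is the set of possible successors of points of $B$. Blocks of rules act by composition. Thus $\{y\}\varphi_t\cdots\varphi_{t'}=\bot$ exactly when the chain started from $y$ at time $t$ has positive probability of a lapse during $[t,t']$.

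Among the nonempty blocks that occur infinitely often, choose $\omega$ so that the image $Q\omega$ has the fewest elements. Choose $n$ so that any $n$ consecutive rules contain $\omega$. Choose $t_0$ so that every block of length at most $2n$ occurring from time $t_0$ onward occurs infinitely often.

Fix $t\ge t_0$, and cut $\varphi_t\varphi_{t+1}\cdots$ into consecutive blocks $\omega_0,\omega_1,\ldots$, each of length at most $n$ and each ending with $\omega$. For $i\ge1$, the block $\omega\omega_i$ occurs infinitely often, so $|Q\omega\omega_i|\ge|Q\omega|$. Also $Q\omega\omega_i\subset Q\omega$, because $\omega_i$ ends with $\omega$. Hence $\omega_i$ permutes $Q\omega$, and this permutation fixes $\bot$. Since $\{y\}\omega_0\in Q\omega$, we conclude that
\[
\{y\}\omega_0\ne\bot\quad\Longrightarrow\quad\{y\}\omega_0\omega_1\cdots\omega_i\ne\bot\ \text{ for all }i .
\]
So if a lapse is ever possible from $y$ at time $t$, one is possible during $[t,t+n-1]$. It then has probability at least $\theta^n$, where $\theta$ is the least positive probability of a one-step outcome (action, next memory state, next state) under the finitely many rules. Conditioning on the position at time $t$, we obtain
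\[
\ell_t(s,\pi)\le\mathbb{P}^\pi_s(\text{a lapse occurs at some time}\ge t)\le\theta^{-n}\sum_{j=0}^{n-1}\ell_{t+j}(s,\pi).
\]
The middle term is nonincreasing in $t$, and the right side has lower limit $0$ by \eqref{eq:window}. So the middle term tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $L$ from Lemma~\ref{lem:banach}. Let $\pi$ satisfy \eqref{eq:hyp}, fix $s$, and let $D$ be as in Lemma~\ref{lem:regret}. If $D\to\infty$, then $u(s,f^*)\succ u(s,\pi)$ by Lemma~\ref{lem:basic}(a), contrary to \eqref{eq:hyp}. So $D$ is bounded. Since $\Delta(-D)=u(s,\pi)-u(s,f^*)\succsim0$, we have $-D\in K$ and hence $L(D)\le0$. This excludes case (b) of Lemma~\ref{lem:regret}, and in case (a) it gives $L(\ell(s,\pi))=0$. As $s$ was arbitrary, part (a) of the theorem follows from Lemma~\ref{lem:opt}.

In particular, each $\ell(s,\pi)$ satisfies \eqref{eq:window}. If $\pi$ is almost periodic, then $\ell_t(\pi)\to0$ by Lemma~\ref{lem:ap}, and Lemma~\ref{lem:opt} gives (b).
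\end{proof}

Since every $\succsim_L$ satisfies the axioms, Theorem~\ref{thm1} and Lemma~\ref{lem:opt} identify all the behavior that they allow.

\begin{corollary}
A policy $\pi$ in a finite MDP is optimal for some preorder satisfying \ax1--\ax5 if and only if $\pi$ is conserving and $\ell(\pi)$ satisfies \eqref{eq:window}.
\end{corollary}

\section{Characterizations}\label{sec:char}

We first fix the MDP and let the preorder vary. We then fix the preorder and let the MDP vary.

\subsection{First characterization: the decision processes}

For a set $C$ of state--action pairs, let $\sS(C)$ be the set of states appearing in $C$. Draw an edge from $s$ to $s'$ whenever $p_a(s'|s)>0$ for some $(s,a)\in C$. A nonempty $C$ is an \emph{end component} if no edge leaves $\sS(C)$ and the resulting graph on $\sS(C)$ is strongly connected. We use the standard fact that, under any policy, the set of pairs occurring infinitely often is almost surely an end component \cite{CY95,dA97}. By a \emph{component} we mean an end component consisting of conserving pairs. A component is \emph{clean} if it contains no lapse.

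\begin{theorem}\label{thm2}
For a finite MDP, the following are equivalent.
\begin{enumerate}
\item[(i)] For every preorder $\succsim$ satisfying \ax1--\ax5, every $\succsim$-optimal policy is average overtaking optimal.
\item[(ii)] Every $\EV$-optimal pure Markov policy is average overtaking optimal.
\item[(iii)] No component contains both a lapse and a clean component.
\end{enumerate}
For any fixed transition probabilities, these conditions hold for all $r\in\mathbb{R}^{\sS\times\A}$ outside a finite union of hyperplanes.
\end{theorem}

\begin{proof}
Proposition~\ref{prop} shows that (i) implies (ii).

\emph{(ii) implies (iii).} Suppose that a component $C$ contains a lapse $(s_1,a_1)$ and a clean component $C_0$. Define $f_0,f_1\in F$ as follows. Outside $\sS(C)$, both agree with $f^*$. On $\sS(C_0)$, let $f_0$ use pairs of $C_0$. At the other states of $\sS(C)$, let it use a pair of $C$ that with positive probability reduces the distance to $\sS(C_0)$ in the graph of $C$. Let $f_1(s_1)=a_1$. At the other states of $\sS(C)$, let $f_1$ use a pair of $C$ that with positive probability reduces the distance to $s_1$.

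Both $f_0$ and $f_1$ use only conserving pairs, and neither leaves $\sS(C)$. Under $f_0$, lapses occur only in the transient set $\sS(C)\setminus\sS(C_0)$. Their expected total number is therefore at most some $J<\infty$, whatever the starting state. Put $m=|\sS(C)|$. Under $f_1$, from any state of $\sS(C)$, a lapse occurs in the first $m$ periods with probability at least some $\eta>0$.

Let $\pi$ use $f_1$ during the intervals $I_k$ with $k$ odd, and $f_0$ at all other times. This policy is conserving. For even $k$ we have $\sum_{t\in I_k}\ell_t(s,\pi)\le J$, so \eqref{eq:mass} shows that $(1-\delta_k)\sum_t\delta_k^t\ell_t(s,\pi)\to0$ along even $k$. Elements of $\Z$ have Abel limit $0$. By \eqref{eq:abel} and \eqref{eq:lower}, $\pi$ is $\EV$-optimal. For odd $k$, however, $\sum_{t\in I_k}\ell_t(s_1,\pi)\ge\eta\lfloor|I_k|/m\rfloor$, and $|I_k|/(k+1)!\to1$. So $\ell(\pi)$ does not have average $0$. By Lemma~\ref{lem:opt}, (ii) fails.

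\emph{(iii) implies (i).} Let $\pi$ be $\succsim$-optimal and fix an initial state $s$. By Theorem~\ref{thm1}, $\pi$ is conserving and $\ell(s,\pi)$ satisfies \eqref{eq:window}. Let $C$ be a component containing a lapse, and let $B$ be the set of pairs of $C$ that are not lapses. By (iii), $B$ contains no end component. Define functions on $\sS$ by
\[
q_0=1,\qquad q_{n+1}(x)=\max\{P_aq_n(x):(x,a)\in B\},
\]
where $\max\emptyset=0$. By induction, given any history up to $X_t$, the probability that the pairs at times $t,\ldots,t+n-1$ all lie in $B$ is at most $q_n(X_t)$.

The $q_n$ decrease to a fixed point $q$ of the recursion. Suppose that $\max q>0$. Then each maximizer $x$ of $q$ has a pair $(x,a)\in B$ all of whose successors are maximizers. Selecting one such pair for each maximizer defines a finite Markov chain, and any of its recurrent classes yields an end component in $B$. This is impossible, so $\|q_n\|\to0$. Now
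\[
\mathbb{P}^\pi_s\bigl((X_j,A_j)\in C\text{ for all }j\ge t\bigr)\le\|q_n\|+\sum_{j=0}^{n-1}\ell_{t+j}(s,\pi).
\]
Take the lower limit as $t\to\infty$, and then let $n\to\infty$. We find that the probability of eventually staying in $C$ is zero. Hence the set of pairs that occur infinitely often is almost surely a clean component. Only finitely many lapses occur almost surely, so $\ell_t(s,\pi)\to0$, and Lemma~\ref{lem:opt} gives (i).

\emph{The exceptional rewards.} Each recurrent class of each $f\in F$ carries an invariant distribution, which we view as a distribution on pairs $(s,f(s))$. There are finitely many of these distributions, and they do not depend on $r$. Suppose that (iii) fails, and take $C$, $C_0$, $f_0$ and $f_1$ as above. Then $f_0$ has such a distribution $\mu_0$ supported in $C_0$. The state $s_1$ is recurrent for $f_1$, so $f_1$ has such a distribution $\mu_1$ supported in $C$ with $\mu_1(s_1,a_1)>0$. In particular $\mu_0\ne\mu_1$.

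Since $\alpha=0$ on $C$, no edge of $C$ leaves the set of maximizers of $g$ in $\sS(C)$. Thus $g$ is constant on $\sS(C)$. Integrating $\beta=0$ against $\mu_i$ shows that $\sum\mu_i(s,a)r(s,a)$ equals this constant for $i=0,1$. So $r$ lies in the hyperplane orthogonal to $\mu_0-\mu_1$.
\end{proof}

Ergodicity does not ensure (iii). If every $f\in F$ induces an irreducible chain, then the conserving pairs form one component, which contains the clean component used by $f^*$. In that case (iii) holds only if there are no lapses at all.

\subsection{Second characterization: the criteria}

We turn to Q3. The existence of optimal policies will be governed by a weak form of the compensation principle.
\begin{quote}
\ax9. If $u$ is regular, then $(\bar u,u)\sim u$.
\end{quote}
Which policies are optimal will be governed by the sets of dates on which the agent is willing to have a unit reward delayed by one period:
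\[
\sI(\succsim)=\{E\subset\mathbb{N}:(0,\one_E)\succsim\one_E\}.
\]

\begin{theorem}\label{thm3}
Suppose that $\succsim$ satisfies \ax1--\ax5 and \ax7. The following are equivalent.
\begin{enumerate}
\item[(i)] Every finite MDP has a $\succsim$-optimal policy.
\item[(ii)] $\succsim$ satisfies \ax9.
\item[(iii)] There is a nonempty set $\sL$ of Banach limits such that $\succsim$ and $\succsim_\sL$ have the same optimal policies in every finite MDP.
\end{enumerate}
When these conditions hold, a policy $\pi$ in a finite MDP is $\succsim$-optimal if and only if it is conserving and
\begin{equation}\label{eq:ideal}
\{t:\ell_t(\pi)>\varepsilon\}\in\sI(\succsim)\qquad\text{for every }\varepsilon>0 .
\end{equation}
\end{theorem}

\begin{proof}
Since $u-(\bar u,u)=\Delta(u-\bar u)$ and $\Z=-\Z$, axiom \ax9 is equivalent to $\Z\subset K$. Also, (iii) implies (i), because $f^*$ is $\succsim_\sL$-optimal by Lemma~\ref{lem:opt}.

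\emph{(i) implies (ii).} Fix $\kappa>0$. Consider the MDP with $\A=\{0,1\}$ and $\sS=\{0,1\}^2$ in which action $a$ in state $(i,j)$ pays $\kappa(a-2i+j)$ and leads to $(a,i)$. From $(0,0)$, a policy generates the stream $\kappa\Delta^2y$, where $y_t=\mathbb{P}(A_t=1)$. Every $y\in\{0,1\}^{\mathbb{N}}$ arises from a pure Markov policy. If $y^*\in[0,1]^{\mathbb{N}}$ arises from an optimal policy, then
\begin{equation}\label{eq:test}
\kappa\Delta(y^*-y)\in K\qquad\text{for all }y\in\{0,1\}^{\mathbb{N}}.
\end{equation}
We know nothing else about $y^*$, but its contribution telescopes when we add shifted copies of \eqref{eq:test}.

Let $x\in\U$. Put $k_t=\lfloor(\|x\|-x_t)/\kappa\rfloor$ and choose an integer $n>\sup_tk_t$. For $0\le j<n$, define $y^j\in\{0,1\}^{\mathbb{N}}$ by setting $y^j_t=1$ if and only if $k_{t+j}>j$. For $t\ge n$, the $t$-th term of $\sum_j\tau^jy^j$ equals $k_t$. By \eqref{eq:test} and Lemma~\ref{lem:basic}(b), $K$ contains
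\[
x'=\sum_{j=0}^{n-1}\tau^j\kappa\Delta(y^*-y^j)=\kappa(y^*-\tau^ny^*)-\kappa\Delta\sum_{j=0}^{n-1}\tau^jy^j .
\]
For $t>n$ we have
\[
x'_t\le\kappa-\kappa(k_t-k_{t-1})\le(\Delta x)_t+2\kappa .
\]
As $\kappa>0$ was arbitrary, Lemma~\ref{lem:basic}(c) gives $\Delta x\in K$. Thus $\Delta\U\subset K$.

Now let $z\in\Z$ and $\varepsilon>0$. If $n$ is large, then $|(M_nz)_t|\le\varepsilon$ for all $t\ge n$. Since $z-M_nz\in\Delta\U\subset K$, Lemma~\ref{lem:basic}(c) gives $z\in K$.

\emph{(ii) implies (iii).} By Lemma~\ref{lem:basic}(c), $K$ is closed in the supremum norm and contains every bounded sequence that dominates one of its elements. We do not know that $K$ is convex, so we work with
\[
N=\{x\in\U:x\ge0,\ -x\in K\}.
\]
This set contains $0$ and is closed under addition, and $0\le x'\le x\in N$ implies $x'\in N$. It is therefore a convex cone. Let $\Gamma$ be the norm closure of $\{x\in\U:x\ge0\}+\Z-N$. Then $\Gamma$ is a closed convex cone, and $\Gamma\subset K$ by (ii). Let $\sL$ be the set of Banach limits that vanish on $N$.

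If $x\notin K$, then some continuous linear functional $L$ is nonnegative on $\Gamma$ and has $L(x)<0$. This functional is positive and nonzero, so we may assume $L(1)=1$. It vanishes on $\Z\supset\Delta\U$. It also vanishes on $N$, since both $N$ and $-N$ lie in $\Gamma$. Hence $L\in\sL$. Taking $x=-1$, which is not in $K$ by \ax1, we see that $\sL\ne\emptyset$. Applying the same argument to the negatives of nonnegative sequences, we obtain
\begin{equation}\label{eq:N}
N=\{x\in\U:x\ge0,\ L(x)=0\text{ for all }L\in\sL\}.
\end{equation}

Consider any finite MDP, state $s$ and policy $\pi$, and take $D$ and $z$ from Lemma~\ref{lem:regret}. Since $D\ge z$ and $z\in K$, Lemma~\ref{lem:basic}(c) gives
\[
u(s,f^*)-u(s,\pi)\succsim\Delta z\succsim0 .
\]
So $f^*$ is $\succsim$-optimal, and $\pi$ is $\succsim$-optimal if and only if $u(s,\pi)\succsim u(s,f^*)$ for all $s$. By Theorem~\ref{thm1}, this requires $\pi$ to be conserving. For a conserving policy, $D=c+z$, and because $\pm z\in K$,
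\[
u(s,\pi)\succsim u(s,f^*)\iff-c-z\in K\iff c\in N\iff\ell(s,\pi)\in N .
\]
Now (iii) follows from \eqref{eq:N} and Lemma~\ref{lem:opt}.

Finally, \ax5 shows that $E\in\sI(\succsim)$ if and only if $\one_E\in N$. For $x\ge0$ and $E_\varepsilon=\{t:x_t>\varepsilon\}$, we have
\begin{equation}\label{eq:level}
\varepsilon\one_{E_\varepsilon}\le x\le\varepsilon+\|x\|\one_{E_\varepsilon}.
\end{equation}
By \eqref{eq:N} and \eqref{eq:level}, $\ell(\pi)\in N$ is equivalent to \eqref{eq:ideal}.
\end{proof}

Theorems~2 and~3 of \cite{Jon23} give sufficient conditions for a preorder to agree with $\AO$ on streams generated by stationary policies. We can now give necessary and sufficient conditions for it to select the same policies as $\AO$ when all policies compete. One more axiom is needed.
\begin{quote}
\ax{10}. For $E\subset\mathbb{N}$, $(0,\one_E)\succsim\one_E$ holds if and only if $E$ has density zero.
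\end{quote}

\begin{corollary}
Suppose that $\succsim$ satisfies \ax1--\ax5 and \ax7. The $\succsim$-optimal policies are exactly the average overtaking optimal policies in every finite MDP if and only if $\succsim$ satisfies \ax9 and \ax{10}.
\end{corollary}

\begin{proof}
By \eqref{eq:level}, a nonnegative $x\in\U$ has average $0$ if and only if every $E_\varepsilon$ has density zero. So the two axioms suffice, by Theorem~\ref{thm3} and Lemma~\ref{lem:opt}. Conversely, suppose that the optimal policies agree. Then $f^*$ is always $\succsim$-optimal, so \ax9 holds. In Example~\ref{ex}, the policy $\pi_E$ is $\succsim$-optimal exactly when $E\in\sI(\succsim)$, and it is average overtaking optimal exactly when $E$ has density zero. This gives \ax{10}.
\end{proof}

Call two preorders satisfying the hypotheses and conditions of Theorem~\ref{thm3} \emph{equivalent} if they have the same optimal policies in every finite MDP. By \eqref{eq:ideal}, they are equivalent as soon as they have the same optimal policies in the two-state MDP of Example~\ref{ex}. There are exactly $2^{2^{\aleph_0}}$ equivalence classes. There are no more, because each class is determined by a family of subsets of $\mathbb{N}$. For the lower bound, each of the $2^{2^{\aleph_0}}$ free ultrafilters on $\mathbb{N}$ gives a Banach limit, namely the limit along it of the means over $I_k$. Distinct ultrafilters are distinguished by a policy $\pi_E$ with $E$ a union of intervals $I_k$.

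There is a most selective class, given by the set of all Banach limits. It is strictly more selective than average overtaking, since a set of density zero may contain arbitrarily long intervals. There is no least selective class. Indeed, if $E$ and its complement both contain arbitrarily long intervals, then each of $\pi_E$ and $\pi_{\mathbb{N}\setminus E}$ is optimal for some $\succsim_L$. By Theorem~\ref{thm1}, no preorder satisfying \ax1--\ax5 makes both optimal.

\appendix
\section{The role of the consistency axiom}

Examples in \cite[Appendix~B]{Jon23} show that none of \ax1, \ax2, \ax4 and \ax5 can be omitted from the rigidity theorem. The same is true of \ax3.

\begin{proposition}
There are a preorder $\succsim$ satisfying \ax1, \ax2, \ax4 and \ax5, and a three-state MDP, in which a stationary policy is $\succsim$-optimal but is not average overtaking optimal even among stationary policies.
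\end{proposition}

\begin{proof}
Let $P$ consist of the finitely supported sequences with nonnegative sum, together with the bounded sequences that have finitely many negative terms and infinitely many positive terms. Let $u\succsim v$ mean that $u-v\in P$. Since $P$ contains $0$ and is closed under addition, $\succsim$ is a preorder satisfying \ax5. If $d\ge0$ and $d\ne0$, then $d\in P$ and $-d\notin P$, which gives \ax1. A transposition changes a stream by a finitely supported sequence with sum zero, which gives \ax2. Finally, $d\in P$ if and only if $\tau d\in P$, which gives \ax4.

Take states $s_1,s_2,s_3$, with the choice of action mattering only in $s_1$. State $s_3$ is absorbing and pays $0$. State $s_2$ pays $1$ and leads to $s_2$ or $s_3$ with equal probabilities. In $s_1$, action $a_1$ pays $0$ and leads to $s_3$, while $a_2$ pays $-3$ and leads to $s_2$. From $s_1$, a policy that starts with $a_2$ with probability $\lambda$ generates $\lambda d$, where $d=(-3,1,\frac12,\frac14,\ldots)$. Since $(1-\lambda)d\in P$ for all $\lambda\in[0,1]$, always choosing $a_2$ is $\succsim$-optimal. But $\sigma_T(d)\to-1$, so this policy is strictly worse under $\AO$ than always choosing $a_1$.
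\end{proof}

The hypotheses of Theorem~\ref{thm1} can nevertheless be weakened. Its proof uses only \ax5, the implication $u\succsim v\Rightarrow\tau u\succsim\tau v$, and the conclusion of Lemma~\ref{lem:basic}(a). The theorem therefore holds for every preorder with these three properties. One example is Blackwell's preorder, under which $u\succsim v$ when $\sum_t\delta^t(u_t-v_t)\ge0$ for all $\delta$ close to $1$. This preorder violates \ax2.

\end{document}
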